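# From Stability to Optimality: Online Performative Omniprediction at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that predicts which links will form also decides which links to encourage, and it never sees what a different decision would have produced. Existing online omnipredictors compete with a benchmark only on the data that they themselves induced. Dwork, Hays, Immorlica, Perdomo and Tankala asked whether one can instead compete, for many losses at once, with what *would have happened* under the benchmark.

We show that one can, and we determine the optimal rate. Our forecaster takes no decisions, is not told which losses are in use, and observes only the consequences of best responses to its forecasts. With $K$ decisions and adversarial binary outcomes, it gives every deployed loss in a class $\mathcal L$ counterfactual regret $O(\sqrt{KT\log(|\mathcal L||\mathcal H|)})$ against a policy class $\mathcal H$. If decisions steer the environment over episodes of any fixed length $m$, the same bound holds with $K^m$ in place of $K$. We prove matching lower bounds, and extend the guarantee to all bounded feature-invariant losses and to kernel policy classes. The usual route to omniprediction, through outcome indistinguishability, provably cannot beat $T^{2/3}$ here.

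## 1 Introduction

Predictions on a networking platform are made in order to be acted on. A forecast that two people will connect if introduced leads to an introduction, and the resulting edge changes which edges form next. The same forecast may serve several objectives, such as engagement or integration across groups, and the forecaster need not know which are being pursued.

*Omniprediction* [GKRSW22] asks for a single predictor that is good for every loss in a class. Dwork et al. [DHIPT24] construct online omnipredictors for evolving graphs. They observe that their guarantee is a form of performative *stability*: the benchmark is scored on the data that the algorithm caused. A platform that never introduces people from different groups, and therefore never sees such links form, can be perfectly stable.

They leave open (their Section 4.7) whether an algorithm $\mathcal A$ can achieve performative *optimality*,

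$$\frac1T\sum_{t}\ell\big(x_t(\mathcal A),\hat y_t(\mathcal A),y_t(\mathcal A)\big)\le\min_{h\in\mathcal H}\frac1T\sum_t\ell\big(x_t(h),h(x_t(h)),y_t(h)\big)+o(1),\tag{1}$$

for many losses simultaneously. Here $x_t(h)$ and $y_t(h)$ are the data that deploying $h$ would have produced. They also ask (their Section 4.6) for non-greedy ways to steer a network.

The obstacle is exploration. To learn about a decision, the forecaster must get someone to take it, and its only instrument is the forecast. A distortion that makes one decision maker experiment may harm another, and some decisions cannot be induced by any forecast.

### 1.1 Our contributions and related work.

We give the *Any Loss algorithm*, which to our knowledge is the first online performative omnipredictor. For finitely many decisions, it achieves (1) at the minimax rate when the effects of a decision are confined to an episode of fixed length. No assumption is made on the dynamics within an episode. It also achieves (1) in environments that never reset, provided they can recover from past decisions. Some condition of this kind is needed even for one loss [ADT12].

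**Relation to the performative prediction literature.** Kim and Perdomo [KP23] introduced performative omniprediction in the batch setting, for a fixed distribution and data from a randomized trial. Our one-step model is the adversarial online version of theirs, with no trial. Jagadeesan et al. [JZM22] minimize regret for one known loss and a fixed distribution map. Farina and Perdomo [FP26a] study the stability of online algorithms.

**Comparison with previous work on omniprediction.** Optimal or near-optimal online rates are known in several settings where the outcome that determines the loss of *every* decision is revealed [KLST23, NRRX23, GJRR24, OKK25]. See [HTY26, FP26b] for multiclass extensions. These algorithms have no need to explore.

**Relation to the bandit literature.** With one known loss and direct control of the decisions, the one-step problem is the adversarial contextual bandit [ACFS02, BH26]. Incentivized exploration [KMP14, MSS15] steers agents through information, but relies on a common prior.

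We borrow several tools:

- inverse gap weighting [AL99, FR20] and heavy-tailed perturbations [HIT23];
- downward-biased loss estimates [Neu15];
- the minimax treatment of exploration [LS20];
- defensive forecasting and forecast hedging [VTS05, FH21].

The new ingredient is Lemma 3.1. It gives one perturbation of the forecast, defined without reference to any loss, that makes every decision maker explore at the right rate.

**Paper organization.** Section 2 defines the problem and Section 3 proves the main theorem. Section 4 treats infinite classes and environments without resets. Section 5 proves the lower bounds.

### 1.2 Overview of technical results.

**Online performative omniprediction.** Our main result is the following.

**Theorem 1.1 (Informal).** *With $K$ decisions and binary outcomes, there is a forecaster such that, with probability $1-\delta$, every deployed loss has counterfactual regret at most*
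$$15\sqrt{KT\ln(4|\mathcal L||\mathcal H|/\delta)}.$$
*For episodes of any fixed length $m$, the bound is $O(\sqrt{K^mT\ln(|\mathcal L||\mathcal H|/\delta)})$. The forecasts are also outcome indistinguishable on the decisions actually taken.*

For one step, the idea is as follows. Start from a base forecast. Pick a random decision and a random outcome, and move the forecast for that decision a fraction $\theta=1/J$ of the way toward that outcome, where $J$ is uniform on $\{1,\dots,n\}$.

Fix any loss. Suppose a decision has expected loss $u$ and best-case loss $b$, and trails the best decision by a gap $g$. The right perturbation makes it the best response once $\theta>g/(u-b)$. If $g\ge u-b$, even its best case is no improvement, so it need not be tried. Otherwise it is tried often enough that its importance-weighted loss has second moment $O(K+Kng)$. At learning rate about $1/(Kn)$, the gap itself pays for the term $Kng$.

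Meanwhile, a mistake of size $g$ requires $\theta\ge g$, so exploration costs each decision maker at most $1/n$ per round. These calculations pretend that the base forecast is true. Defensive forecasting removes that assumption.

**Lower bounds.** Both class sizes enter the rate in the right way.

**Theorem 1.2 (Informal).** *Regret $\Omega(\sqrt{K^mT\ln|\mathcal H|})$ is unavoidable with one loss. Regret $\Omega(\sqrt{K^mT\ln|\mathcal L|})$ is unavoidable even against constant policies. No forecaster has both regret and counterfactual indistinguishability error $o(T^{2/3})$.*

## 2 The Performative Prediction Problem

**Data.** There are $K\ge2$ decisions and $M\ge2$ outcomes, and each round is an episode of $m\ge1$ steps. A *history* is a sequence $s=(a_1,y_1,\dots,a_i,y_i)$ of decisions and outcomes with $0\le i\le m$. It is a *trajectory* if $i=m$.

Round $t$ has a context $x_t\in\mathcal X$ and a *response* $e_t$. The response specifies an outcome $e_t(s,a)$ for every nonterminal history $s$ and decision $a$. For $m=1$ it is the vector of potential outcomes. A loss is any function $\ell(x,\tau)\in[0,1]$ of the context and the trajectory.

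In link prediction, $x_t$ may be the current graph together with $m$ pairs of people, decisions may be nudges, and outcomes may record which edges form. The loss may be any bounded function of the nudges and the final graph.

**Notation.** A *plan* is a decision tree that chooses each decision from the outcomes so far. Let $\Pi$ be the set of plans and $\tau(\pi,e)$ the trajectory of $\pi$ against $e$. A *policy* is a map $h:\mathcal X\to\Delta(\Pi)$. We write $\ell(x,\pi,e)=\ell(x,\tau(\pi,e))$, and $\ell(x,h,e)$ for its mean over $\pi\sim h(x)$.

A *forecast* $p$ gives, for each nonterminal history $s$, a distribution $p_s$ over responses. At $s$, the *$\ell$-agent* takes the first decision of a continuation plan that minimizes its expected loss under $p_s$. Ties go to the smallest decision. For $m=1$ this is the usual post-processing of an omnipredictor.

**Prediction protocol.** A nonempty set $\mathcal L_0\subseteq\mathcal L$ of losses is *deployed*. The forecaster knows $\mathcal L$ but not $\mathcal L_0$. In round $t=1,\dots,T$:

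1. The environment reveals $x_t$, and the forecaster commits to a distribution over forecasts.
2. The environment chooses $e_t$, knowing this distribution and the entire past.
3. The forecast $p_t$ is drawn. Let $\tau_t^\ell$ be the trajectory of the $\ell$-agent against $e_t$.
4. The forecaster observes only the unlabeled set $O_t=\{\tau_t^\ell:\ell\in\mathcal L_0\}$.

Thus $\mathcal L_0$ may be one unknown loss, or many decision makers sharing a forecast.

### 2.1 Formal desiderata.

**Utility.** The counterfactual regret is
$$\mathrm{Reg}(\ell)=\sum_{t=1}^T\ell(x_t,\tau_t^\ell)-\inf_{h\in\mathcal H}\sum_{t=1}^T\ell(x_t,h,e_t).$$
The benchmark is scored on its own trajectories, which are generally unobserved. If decisions do not affect later episodes, then $\mathrm{Reg}(\ell)\le o(T)$ is exactly (1).

**Validity.** Forecasts should also be credible as predictions, in the sense of outcome indistinguishability [DKRRY21]. A distinguisher is a function $f(x,s,a,\bar p,y)\in[0,1]$. Given a trajectory $\tau$ with prefixes $s_0,\dots,s_m$, let $\bar p_i$ be the law of $e(s_{i-1},a_i)$ under $p_{s_{i-1}}$, and put
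$$\rho_f(x,p,\tau)=\frac1m\sum_{i=1}^m\Big(f(x,s_{i-1},a_i,\bar p_i,y_i)-\mathbb E_{y\sim\bar p_i}f(x,s_{i-1},a_i,\bar p_i,y)\Big).$$
We want $\mathrm{Err}(\ell,f)=\big|\sum_t\rho_f(x_t,p_t,\tau_t^\ell)\big|$ to be small for all $f$ in a finite nonempty class $\mathcal F$.

## 3 Online Performative Omniprediction

**Technical approach.** We first show how to explore when responses are drawn from a known model. We then express regret and validity as bets that are fair under that model. Finally, we choose a mixture of models against which the bettors cannot profit, whatever the true response is.

### 3.1 Exploring without knowing the loss.

A *model* $\mu$ specifies an outcome distribution $\mu(\cdot\mid s,a)$ for each pair $(s,a)$. We write $e\sim\mu$ when all entries of $e$ are drawn independently from these distributions.

Fix an integer $n\ge1$. A *seed* $\omega$ consists of the following independent uniform draws:

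- an integer $J\in\{1,\dots,n\}$, which sets $\theta=1/J$;
- for each step $i\le m$, a *target* decision $a_i^\circ$ and a nonempty string $z_i$ of at most $m-i+1$ outcomes.

The number of possible values of $(a_i^\circ,z_i)_{i\le m}$ is
$$D=K^m\prod_{i=1}^m(M+M^2+\dots+M^i).$$
For one step and binary outcomes, $D=2K$.

The *perturbed forecast* $p(\mu,\omega)$ is defined as follows. At a history $s$ with $i-1$ completed steps, draw $e\sim\mu$. With probability $\theta$, overwrite $e$ so that taking $a_i^\circ$ at $s$ makes the next $|z_i|$ outcomes equal to $z_i$, whichever decisions follow. All other entries are left alone. Then $p_s$ is the law of the result.

**Lemma 3.1.** *Fix $x$, $\mu$ and $\ell$, and let $V^*=\min_\pi\mathbb E_{e\sim\mu}\ell(x,\pi,e)$. Let $\tau$ be the trajectory of the $\ell$-agent under $p(\mu,\omega)$ against a response $e$ that is independent of $\omega$.*

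*(a) If $e\sim\mu$, then $\mathbb E\,\ell(x,\tau)\le V^*+(2^m-1)/n$.*

*(b) For every plan $\pi$ there are a function $\hat Z_\pi$ from trajectories to $[0,nD]$ and a number $G\ge0$ with the following properties. For every fixed $e$,*
$$\mathbb E_\omega\hat Z_\pi(\tau)\le\ell(x,\pi,e).\tag{2}$$
*If $e\sim\mu$, then*
$$\mathbb E\hat Z_\pi(\tau)=V^*+G,\qquad\mathbb E\hat Z_\pi(\tau)^2\le D(1+2mnG).\tag{3}$$

*Proof.* Define values under $\mu$ by backward induction. On trajectories, $V$ equals the loss. Elsewhere,
$$Q(s,a)=\sum_y\mu(y\mid s,a)V(s,a,y),\qquad V(s)=\min_aQ(s,a).$$
Then $V(\emptyset)=V^*$. Let $Q'(s,a)$ be the least expected loss under $p_s$ of a continuation that starts with $a$. For every decision other than the target, $Q'(s,a)=Q(s,a)$. For the target, $|Q'(s,a)-Q(s,a)|\le\theta$.

*Part (a).* Given $\omega$, the agent follows a fixed plan. Telescoping $V$ along its trajectory shows that $\mathbb E\ell(x,\tau)-V^*$ is the expected sum of the gaps $Q(s,a)-V(s)$ of the decisions it takes.

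Now condition on $e$ and on the targets. At any history $s$, the agent takes either the target or the smallest minimizer of $Q(s,\cdot)$ among the other decisions. This pair does not depend on $\theta$ or the strings $z_i$. Hence the agent can visit at most $2^m-1$ nonterminal histories.

At each of them, one decision in the pair has gap zero. If the other has gap $g>0$, it can be chosen only when $\theta\ge g$. Since $g\Pr[\theta\ge g]\le1/n$, part (a) follows.

*Part (b): pruning.* Consider the histories consistent with $\pi$. Call such a history $s$ *settled* if every trajectory that continues from $s$ according to $\pi$ has loss at least $V(s)$. Trajectories are settled. Cut the tree of $\pi$ at the first settled history on each path, and call the resulting tree $\mathcal T$.

Running $\pi$ against $e$ traces a path $s_0,\dots,s_\kappa$ from the root to a leaf of $\mathcal T$. Put $Z=V(s_\kappa)$. Since $s_\kappa$ is settled,
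$$Z\le\ell(x,\pi,e).\tag{4}$$

For $s\in\mathcal T$, let $b(s)$ be the least value of $V$ on a leaf of $\mathcal T$ at or below $s$. Let $u(s)$ be the expected value of $V$ at the leaf reached from $s$ under $\mu$. Equivalently, $u(s)$ is the expected loss from $s$ of the plan $\pi'$ that follows $\pi$ to a leaf of $\mathcal T$ and then plays optimally for $\mu$. In particular, $u(s)\ge V(s)$.

If $s$ is internal, some continuation by $\pi$ has loss below $V(s)$. The leaf that this continuation passes through is settled, so its value is at most that loss. Hence $b(s)<V(s)\le u(s)$, and we may define
$$\beta(s)=\frac{u(s)-V(s)}{u(s)-b(s)}\in[0,1).$$

*Inducing the plan.* Let $s$ be internal. Suppose that the target at its step is $\pi(s)$, that the string lists the outcomes leading from $s$ to a leaf of value $b(s)$, and that $\theta>\beta(s)$. Then $\pi'$ has expected loss
$$(1-\theta)u(s)+\theta b(s)<V(s)$$
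under $p_s$. Every other decision has $Q'=Q\ge V(s)$, so the agent takes $\pi(s)$.

Let $P(s)$ be the probability over $\omega$ that the agent agrees with $\pi$ at $s$ and at all ancestors of $s$. This number does not depend on $e$. For $v\in[0,1)$ we have $\Pr[\theta>v]\ge1/n$. We also have $\Pr[\theta>v]\ge\min\{1,1/(2nv)\}$, because $\lceil1/v\rceil-1\ge1/(2v)$ when $0<v<1$. Therefore
$$\frac1{P(s_i)}\le nD,\qquad\frac1{P(s_i)}\le D\Big(1+2n\max_{j\le i}\beta(s_j)\Big).\tag{5}$$

*The estimator.* For $0\le i<\kappa$, let $d_i=b(s_{i+1})-b(s_i)\ge0$ and $P_i=P(s_i)$. Let $\chi_i$ indicate that the agent agrees with $\pi$ at $s_0,\dots,s_i$. Set $d_{-1}=b(s_0)$ and $\chi_{-1}=P_{-1}=1$. Define
$$\hat Z_\pi=\sum_{i=-1}^{\kappa-1}\frac{\chi_id_i}{P_i}.$$
When $\chi_i=1$, the history $s_{i+1}$ is a prefix of $\tau$. So $\hat Z_\pi$ can be computed from $\tau$ by reading it until it departs from $\pi$ or reaches a leaf of $\mathcal T$.

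The $d_i$ sum to $Z\le1$, so $0\le\hat Z_\pi\le nD$ and $\mathbb E_\omega\hat Z_\pi=Z$. With (4), this proves (2). It also proves the first part of (3), with $G=u(s_0)-V(s_0)$.

*The second moment.* The indicators are nested and $1/P_i$ is nondecreasing in $i$. By (5),
$$\mathbb E_\omega\hat Z_\pi^2=\sum_{i,j}\frac{d_id_j}{P_{\min(i,j)}}\le\sum_i\frac{d_i}{P_i}\le D\Big(1+2n\sum_{j=0}^{\kappa-1}\beta(s_j)\big(Z-b(s_j)\big)\Big).$$
The last step bounds the maximum in (5) by a sum and uses $\sum_{i\ge j}d_i=Z-b(s_j)$.

Now let $e\sim\mu$. Given that the path reaches an internal history $s_j$, the mean of $Z$ is $u(s_j)$. So the $j$th summand has conditional mean $u(s_j)-V(s_j)$. Along the path stopped at $\kappa$, the process $u$ is a martingale and $V$ is a submartingale, and the two agree at leaves. Each of the at most $m$ summands therefore has mean at most $u(s_0)-V(s_0)=G$. ∎

### 3.2 The algorithm.

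**Access to the policy class.** We use $\mathcal H$ only through a full-information *learner with regret $R$*. This is a deterministic algorithm that sees $x_t$, outputs $q_t\in\Delta(\Pi)$, and then receives $r_t\in[\frac12,1]^\Pi$. On every sequence it must guarantee
$$\sum_{t=1}^T\ln\langle h(x_t),r_t\rangle-\sum_{t=1}^T\ln\langle q_t,r_t\rangle\le R\quad\text{for all }h\in\mathcal H.\tag{6}$$
For finite $\mathcal H$, average the vectors $h(x_t)$ with weights proportional to $\prod_{t'<t}\langle h(x_{t'}),r_{t'}\rangle$. The product $\prod_t\langle q_t,r_t\rangle$ then telescopes, giving $R=\ln|\mathcal H|$.

**The bettors.** Let $\mathcal L$ be finite, and set
$$\eta=\frac1{2mnD},\qquad\gamma=\frac\eta{2n}.$$
Each bettor is attached to a loss $\ell$. Its payoff $\varphi(\mu,\omega,\tau)\in[0,2]$ is evaluated on the trajectory of the $\ell$-agent.

Each loss has one *regret bettor*, with initial wealth $1/(2|\mathcal L|)$ and its own copy of the learner. If that copy outputs $q$, the payoff is
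$$\varphi=\big(1+\eta\ell(x,\tau)\big)\,\langle q,r\rangle\,\exp\!\Big(-\frac{\eta(2^m-\frac12)}n\Big),\qquad r(\pi)=\frac1{1+\eta\hat Z_\pi(\tau)}\in[\tfrac23,1].$$
Here $\hat Z_\pi$ is the estimator of Lemma 3.1 for $(x,\mu,\ell)$.

For each loss, each $f\in\mathcal F$ and each sign, there is also a *validity bettor*. Its initial wealth is $1/(4|\mathcal L||\mathcal F|)$ and its payoff is
$$\varphi=\big(1\pm\eta\rho_f(x,p(\mu,\omega),\tau)\big)\exp\!\Big(-\frac{\eta(1+\ln n)}n\Big).$$

**Lemma 3.2.** *For every model $\mu$, every bettor has $\mathbb E_{\omega,\,e\sim\mu}\,\varphi\le1$.*

*Proof.* For $v,w\ge0$ we have $(1+v)/(1+w)\le1+v-w+w^2$. By Lemma 3.1, for each plan $\pi$,
$$\mathbb E\frac{1+\eta\ell(x,\tau)}{1+\eta\hat Z_\pi}\le1+\eta\Big(\frac{2^m-1}n-G\Big)+\eta^2D(1+2mnG).$$
The terms in $G$ cancel because $2mnD\eta=1$. Also $\eta D\le1/(2n)$. So the right side is at most $1+\eta(2^m-\frac12)/n$. Averaging over $\pi\sim q$ proves the claim for regret bettors.

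For validity bettors, each $\bar p_i$ is within total variation distance $\theta$ of $\mu(\cdot\mid s_{i-1},a_i)$, which is the conditional law of $y_i$. Hence $|\mathbb E\rho_f|\le\mathbb E\theta\le(1+\ln n)/n$. ∎

The next step is forecast hedging [FH21], carried out by online gradient ascent. See [FP26b] for a related reduction.

**Lemma 3.3.** *For any probability weights $w_j$ on the bettors, one can compute models $\mu^1,\dots,\mu^I$ such that, for every response $e$,*
$$\frac1I\sum_{i=1}^I\mathbb E_\omega\sum_jw_j\varphi_j(\mu^i,\omega,\tau_j)\le1+\gamma.$$
*Here $\tau_j$ is the trajectory of bettor $j$'s agent under $p(\mu^i,\omega)$ against $e$.*

*Proof.* There are $N=(KM)^m$ trajectories. Associate with a model the vector $\bar\mu\in[0,1]^N$ given by $\bar\mu(\tau)=\prod_i\mu(y_i\mid s_{i-1},a_i)$. These vectors form a convex polytope $\mathcal P$ with a linear description of size polynomial in $N$, and a model can be recovered from any point of $\mathcal P$. This is the sequence form [vS96]. A response $e$ is a deterministic model, and $\mathbb E_{e\sim\mu}\bar e=\bar\mu$.

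Define $g(\mu)\in[0,2]^N$ by
$$g(\mu)(\tau)=\sum_jw_j\,\mathbb E_\omega\big[\mathbf 1\{j\text{'s agent takes the decisions of }\tau\text{ along }\tau\}\,\varphi_j(\mu,\omega,\tau)\big].$$
The expected weighted payoff against $e$ is $\langle g(\mu),\bar e\rangle$. Lemma 3.2 gives $\langle g(\mu),\bar\mu\rangle\le1$.

Let $I=\lceil(4N/\gamma)^2\rceil$ and start from any $v^1\in\mathcal P$. At iteration $i$, choose any model $\mu^i$ with $\|\bar\mu^i-v^i\|_1\le\gamma/4$. Let $v^{i+1}$ be the Euclidean projection of $v^i+g(\mu^i)/(2\sqrt I)$ onto $\mathcal P$.

The diameter of $\mathcal P$ is at most $\sqrt N$, and the gradients have norm at most $2\sqrt N$. The standard regret bound [Zin03] gives
$$\frac1I\sum_i\langle g(\mu^i),\bar e-v^i\rangle\le\frac{2N}{\sqrt I}\le\frac\gamma2.$$
Finally, $\langle g(\mu^i),v^i\rangle\le1+\gamma/2$ for every $i$. ∎

**Description of algorithm.**

> **The Any Loss algorithm.** All losses start out active. In round $t$:
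>
> 1. Give $x_t$ to the learner of each active loss. This determines the payoffs.
> 2. Apply Lemma 3.3 with weights proportional to current wealth.
> 3. Draw $\mu_t$ uniformly from $\mu^1,\dots,\mu^I$, draw a seed $\omega_t$, and publish $p_t=p(\mu_t,\omega_t)$.
> 4. For each active $\ell$, look for a trajectory in $O_t$ along which every decision is the one the $\ell$-agent would take.
>    - If there is one, multiply the wealth of each of $\ell$'s bettors by its payoff, and pass the vector $r$ to $\ell$'s learner.
>    - Otherwise, deactivate $\ell$ and set the wealth of its bettors to zero.

Every trajectory in $O_t$ is consistent with $e_t$, so a trajectory found in step 4 must be $\tau_t^\ell$. Deployed losses are never deactivated.

**Guarantees of algorithm.**

**Theorem 3.4.** *Let $\Lambda=R+\ln(4|\mathcal L|/\delta)$. Against any environment, with probability at least $1-\delta$, all $\ell\in\mathcal L_0$ and $f\in\mathcal F$ satisfy*
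$$\mathrm{Reg}(\ell)\le\frac{(2^m+1)T}n+4mnD\Lambda,$$
$$\mathrm{Err}(\ell,f)\le\frac{(2+\ln n)T}n+2mnD\ln\frac{8|\mathcal L||\mathcal F|}\delta.$$
*In particular, $n=\big\lceil\sqrt{(2^m+1)T/(4mD\Lambda)}\big\rceil$ gives*
$$\mathrm{Reg}(\ell)\le6\sqrt{(2^m+1)\,mD\,T\Lambda}.$$
*For fixed $m$ and $M$, a round uses one call to the learner per loss and additional time polynomial in $K$, $n$, $|\mathcal L|$ and $|\mathcal F|$.*

*Proof.* Let $W_t$ be the total wealth, so $W_0=1$. The payoff of every active bettor is determined by $e_t$, whether or not it is observed, and deactivation can only lower wealth. Condition on the past, $x_t$ and $e_t$. Lemma 3.3 then gives $\mathbb EW_t\le(1+\gamma)W_{t-1}$.

By Markov's inequality, $W_T\le(2/\delta)\exp(\gamma T)$ with probability at least $1-\delta/2$. On this event, any bettor of a deployed loss with initial wealth $w$ satisfies
$$\sum_t\ln\varphi_t\le\ln\frac2{\delta w}+\frac{\eta T}{2n}.\tag{7}$$

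*Validity.* Apply (7) to both validity bettors of $(\ell,f)$. The bound on $\mathrm{Err}$ follows from $\ln(1+v)\ge v-v^2$ for $|v|\le\frac12$, together with $\eta\le1/(2n)$.

*Regret against the estimates.* Apply (7) to the regret bettor of $\ell$. The same two facts give
$$\eta\sum_t\ell(x_t,\tau_t^\ell)\le\frac{\eta(2^m+1)T}n+\ln\frac{4|\mathcal L|}\delta-\sum_t\ln\langle q_t,r_t\rangle.\tag{8}$$
Write $\hat Z_{t,\pi}$ for the estimate in round $t$. By (6) and Jensen's inequality, every $h\in\mathcal H$ satisfies
$$-\sum_t\ln\langle q_t,r_t\rangle\le R+\sum_t\mathbb E_{\pi\sim h(x_t)}\ln(1+\eta\hat Z_{t,\pi}).\tag{9}$$

*From estimates to counterfactual losses.* For the analysis only, run another copy of the learner on the vectors $\frac23r'_t$, where
$$r'_t(\pi)=(1+\eta\hat Z_{t,\pi})\exp\big(-\eta\ell(x_t,\pi,e_t)\big).$$
These inputs lie in $[\frac12,1]^\Pi$, since $\eta\hat Z_{t,\pi}\le\frac12$ and $\eta\le\frac18$. The outputs $q'_t$ of this copy depend only on the past and $x_t$.

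By (2), each $r'_t(\pi)$ has conditional mean at most one. So $\prod_t\langle q'_t,r'_t\rangle$ has mean at most one, and it is at most $2|\mathcal L|/\delta$ except with probability $\delta/(2|\mathcal L|)$. In that case, (6) and Jensen's inequality give, for all $h$ at once,
$$\sum_t\mathbb E_{\pi\sim h(x_t)}\ln(1+\eta\hat Z_{t,\pi})\le\eta\sum_t\ell(x_t,h,e_t)+R+\ln\frac{2|\mathcal L|}\delta.\tag{10}$$
Take a union bound over losses, combine (8)–(10), and divide by $\eta$. This proves the first regret bound.

*Tuning and running time.* If the square root defining $n$ is at least one, rounding up at most doubles it, and the tuned bound follows. Otherwise the tuned bound exceeds $T$ and is trivial. For fixed $m$ and $M$, the numbers of plans, trajectories and seeds, and the number $I$ of iterations, are polynomial in $K$ and $n$. Each projection is a convex quadratic program. ∎

**Discussion.** For $m=1$ and $M=2$, the bound is $6\sqrt{6KT\Lambda}\le15\sqrt{KT\Lambda}$, as claimed in Theorem 1.1. Losses may depend on the context in any way, and need not be convex, smooth or separable. When $\ln|\mathcal F|=O(\Lambda)$, the validity bound is within a factor $O(\log T)$ of the regret bound. We do not know the best dependence on $m$ and $M$.

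## 4 Infinite Classes and Applications to Evolving Networks

### 4.1 All bounded losses.

Best responses are discontinuous in the loss, so an ordinary cover of the loss class does not suffice. We use the fact that only finitely many forecasts are needed.

**Corollary 4.1.** *Let $m=1$ and $M=2$, and let $\mathcal G$ be a finite class of weight functions $\nu:\mathcal X\to[0,1]$, such as indicators of pairs of demographic groups. Let $\mathcal L$ consist of all losses $\nu(x)\ell_0(a,y)$ with $\nu\in\mathcal G$ and arbitrary $\ell_0\in[0,1]^{2K}$. There is a forecaster such that, with probability $1-\delta$, all deployed losses have regret*
$$O\Big(\sqrt{KT\big(R+K\ln(KT)+\ln(|\mathcal G|/\delta)\big)}\Big).$$

*Proof.* In Lemma 3.3, round the probabilities of each $\mu^i$ to multiples of $\gamma/(8K)=1/(64K^2n^2)$. This is within the allowed tolerance. Every published probability then lies in a fixed set of size $(Kn)^{O(1)}$.

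The best responses of $\ell_0$ to all such forecasts are determined by the signs of $(Kn)^{O(1)}$ linear forms in $\ell_0$, one for each pair of decisions and pair of probabilities. Add the forms $\ell_0(a,y)-j/n$ for $0\le j\le n$. A collection of $Q$ affine forms on $\mathbb R^{2K}$ has at most $(2Q+1)^{2K}$ sign patterns. Keep one representative for each pattern realized in $[0,1]^{2K}$, and run the algorithm on the products of these representatives with $\mathcal G$.

Each loss takes exactly the same decisions as its representative and differs from it by at most $1/n$. So its regret is larger by at most $2T/n$. Apply Theorem 3.4 to these $|\mathcal G|(Kn)^{O(K)}$ losses and optimize over $n\le T$. ∎

Once $\ln|\mathcal H|\ge K\ln(KT)$, serving all bounded feature-invariant losses therefore has the same worst-case rate as serving one.

### 4.2 Kernel policy classes.

Let $m=1$, and let $k$ be a kernel on $\mathcal X$ with RKHS $\mathcal F_k$. Let $\mathcal H$ be any nonempty class of policies $h=(h_1,\dots,h_K)$ with $\sum_a\|h_a\|_{\mathcal F_k}^2\le B^2$. Define
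$$\Gamma_T=\sup_{x_1,\dots,x_T}\ln\det\big(\mathrm{Id}+[k(x_s,x_t)]_{s,t}\big).$$

**Proposition 4.2.** *If $k$ is efficiently computable, then $\mathcal H$ has a polynomial-time learner with $R=K(B^2/2+\Gamma_T)$. Hence, for binary outcomes, the Any Loss algorithm runs in time polynomial in $K$, $T$, $|\mathcal L|$ and $|\mathcal F|$, and has regret*
$$O\Big(K\sqrt{T(B^2+\Gamma_T)}+\sqrt{KT\ln(4|\mathcal L|/\delta)}\Big).$$

*Proof.* We use the kernelized online Newton step [HAK07, CLV17] in $\mathcal F_k^K$. Start with $f_1=0$ and $A_0=K\cdot\mathrm{Id}$. Given $x_t$, let $\tilde f_t$ be the projection of $f_t$, in the $A_{t-1}$-norm, onto the closed convex set $\{f:f(x_t)\in\Delta(\Pi)\}$. This set contains $\mathcal H$. Output $q_t=\tilde f_t(x_t)$, and update
$$\zeta_t=\frac{r_t-\mathbf 1}{\langle q_t,r_t\rangle},\quad g_t=\zeta_t\otimes k(x_t,\cdot),\quad A_t=A_{t-1}+\tfrac12g_tg_t^*,\quad f_{t+1}=\tilde f_t+A_t^{-1}g_t.$$
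All coordinates of the iterates lie in the span of the functions $k(x_s,\cdot)$ seen so far, so each step takes polynomial time.

Fix $h\in\mathcal H$ and put
$$v_t=\langle g_t,h-\tilde f_t\rangle=\frac{\langle h(x_t),r_t\rangle}{\langle q_t,r_t\rangle}-1\in[-\tfrac12,1].$$
The $t$th term of (6) is $\ln(1+v_t)\le v_t-v_t^2/4$. Expanding the update, and using that projection does not increase the distance to $h$, gives
$$v_t-\tfrac14v_t^2\le\tfrac12\|h-f_t\|_{A_{t-1}}^2-\tfrac12\|h-f_{t+1}\|_{A_t}^2+\tfrac12\|g_t\|_{A_t^{-1}}^2.$$
By the rank-one determinant formula, the last term is at most $\ln\det(A_t/K)-\ln\det(A_{t-1}/K)$. Since $\zeta_t\zeta_t^\top\preceq K\cdot\mathrm{Id}$, we have $\ln\det(A_T/K)\le K\Gamma_T$. Summing over $t$ completes the proof. ∎

For example, take the kernel $\sum_{|S|\le d}x_Sx'_S$ on $\{\pm1\}^{n_0}$ used in [DHIPT24]. By Parseval's identity, every depth-$d$ decision tree with decisions at its leaves has norm one. Also $\Gamma_T\le(n_0+1)^d\ln(1+T)$. So for fixed $d$ we obtain $\tilde O(\sqrt T)$ counterfactual regret against all such trees in polynomial time.

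### 4.3 Networks that never reset.

Without any assumption, (1) is impossible, since the first decision might secretly determine whether all later outcomes are good. It is enough that the environment can recover.

Consider a single run of $mT$ steps, with per-step losses in $[0,1]$ and one unknown deployed loss. Cut it into $T$ blocks of $m$ steps. We require that the features within a block be determined by information available at its start and by the decisions and outcomes since then. Finite-valued features can always be included in the outcome.

Say that the environment has *recovery cost* $w$ if the following holds for every loss, policy $h$ and block. The total loss of $h$ in that block, when it takes over at the start of the block after any past, exceeds by at most $w$ the loss it would incur there had it been deployed throughout. This holds, for example, when features are exogenous and each outcome depends only on the last $w+1$ decisions.

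**Corollary 4.3.** *For fixed finite $\mathcal L$ and $\mathcal H$ and fixed $K$, $M$, $w$ and $\delta$, one forecaster achieves (1) with probability $1-\delta$, whichever loss in $\mathcal L$ is deployed.*

*Proof.* Treat blocks as episodes, with the average per-step loss as the episode loss. Theorem 3.4 allows $x_t$ and $e_t$ to depend on earlier blocks. So the excess average loss in (1) is at most
$$\frac wm+6\sqrt{\frac{(2^m+1)mD\Lambda}T}.$$
Let $m$ tend to infinity slowly enough with the length of the run. ∎

## 5 Lower Bounds and a Separation from Outcome Indistinguishability

### 5.1 The rate is optimal.

The bound for large $\mathcal H$ below is essentially known from bandits with expert advice [Ito24, CIM25], and we adapt the idea of hiding one informative expert among many random ones. The bound for large $\mathcal L$ shows that the factor $K^m$ also multiplies the cost of serving many losses.

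**Theorem 5.1.** *There are absolute constants $c,S_0>0$ such that the following holds. Let $A=K^m$, $S\ge\max\{A^4,S_0\}$ and $T\ge A\ln S$. For each of*
$$(|\mathcal L|,|\mathcal H|)=(S,A)\qquad\text{and}\qquad(|\mathcal L|,|\mathcal H|)=(1,AS),$$
*there are classes of these sizes, with binary outcomes, for which every forecaster has $\mathbb E\,\mathrm{Reg}(\ell)\ge c\sqrt{AT\ln S}$ for some loss $\ell$ and some i.i.d. environment. This holds whether $\ell$ alone or all of $\mathcal L$ is deployed.*

*Proof.* Let all outcomes before the last step be zero. An episode then amounts to choosing one of $A$ decision sequences, which we call arms, and observing a final bit $y$. Contexts are uniform in $\{\pm1\}^S$. Put
$$\varepsilon^2=\frac{A\ln S}{202\,T}.$$
In the null world, every arm gives a fair bit. In world $(a,\sigma)$, where $\sigma\in\{1,\dots,S\}$, arm $a$ instead gives $1$ with probability $(1+\varepsilon x(\sigma))/2$.

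The two instances are as follows.

- The first has the losses $\ell_\sigma=\frac{3+x(\sigma)}4(1-y)$ and the $A$ constant policies.
- The second has the loss $1-y$. For each $(a,\sigma)$ it has a policy that plays $a$ if $x(\sigma)=1$ and a fixed other arm otherwise.

In both instances all losses have the same best responses, so a single arm $a_t$ is observed in each round.

Choose an arm $a$ whose number of pulls $N_a$ has mean at most $T/A$ in the null world. Draw $\sigma$ uniformly, run world $(a,\sigma)$, and let
$$C=\mathbb E\sum_tx_t(\sigma)\mathbf 1\{a_t=a\}.$$
In the first instance, evaluate $\ell_\sigma$ against the constant policy $a$. In the second, compare with the policy $(a,\sigma)$. The expected regrets are at least
$$\frac\varepsilon8\,(T-\mathbb EN_a-3C)\qquad\text{and}\qquad\frac\varepsilon2\Big(\frac T2-C\Big),\tag{11}$$
respectively. It remains to bound $\mathbb EN_a$ and $C$.

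Let $t_0=\lceil100T/A\rceil\le101T/A$. Consider a *truncated* world in which arm $a$ becomes fair after $t_0$ pulls. Let $\chi_t$ indicate that round $t$ is one of these first $t_0$ pulls, and let $\xi_t=2y_t-1$. The likelihood ratio against the null world is
$$L_t^\sigma=\prod_{t'\le t}\big(1+\varepsilon\chi_{t'}x_{t'}(\sigma)\xi_{t'}\big).$$
Under the null, $(L_t^\sigma)^2(1+\varepsilon^2)^{-\sum_{t'\le t}\chi_{t'}}$ is a martingale. Hence
$$\mathbb E_0(L_t^\sigma)^2\le(1+\varepsilon^2)^{t_0}\le\sqrt S.$$
Let $U_t=\frac1S\sum_\sigma L_{t-1}^\sigma x_t(\sigma)$. The coordinates of $x_t$ are fresh independent signs, so $\mathbb E_0U_t^2\le S^{-1/2}$.

The averaged ratio $\bar L_t=\frac1S\sum_\sigma L_t^\sigma$ is a null martingale with increments $\varepsilon\chi_t\xi_tU_t$. Therefore
$$\mathbb E_0(\bar L_T-1)^2\le\frac{T\varepsilon^2}{\sqrt S}\le\frac{\ln S}{202\,S^{1/4}}=o(1),$$
where $o(1)$ refers to $S\to\infty$, uniformly in the other parameters. So the transcript of the truncated mixture is within total variation distance $o(1)$ of the null.

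In the truncated mixture, it follows that $\mathbb EN_a\le(\frac12+o(1))T$ and $\Pr[N_a>t_0]\le0.01+o(1)$. The analogue of $C$ there equals
$$\sum_t\mathbb E_0\big[\mathbf 1\{a_t=a\}U_t\big]\le TS^{-1/4}.$$
The true and truncated worlds can be coupled to agree unless $N_a>t_0$. In the true mixture we thus have $\mathbb EN_a\le(0.51+o(1))T$ and $C\le(0.02+o(1))T$. For $S_0$ large enough, both quantities in (11) are at least $\varepsilon T/24$. Some $\sigma$ attains at least the average. ∎

For binary outcomes and fixed $m$, Theorems 3.4 and 5.1 together show that the minimax regret is
$$\Theta\Big(\sqrt{K^mT\ln(|\mathcal L||\mathcal H|)}\Big)$$
whenever $|\mathcal H|\ge K^m$, the product $|\mathcal L||\mathcal H|$ exceeds a fixed polynomial in $K^m$, and $T\ge K^m\ln(|\mathcal L||\mathcal H|)$.

### 5.2 Omniprediction is easier than counterfactual indistinguishability.

The analyses in [GHKRW23, KP23, DHIPT24] require *hypothesis OI*: forecasts must be unbiased on the decisions that the benchmark would take. That requirement is too strong to give the optimal rate. The reason is a familiar conflict between regret and estimation [SW23].

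**Proposition 5.2.** *Let $m=1$ and $K=M=2$, with the loss $1-y$ and the two constant policies. Write $p_t(2)$ for the forecast probability that decision $2$ yields outcome $1$. If a forecaster has expected regret at most $R_0\ge1$ in every i.i.d. environment, then in one such environment*
$$\mathbb E\Big|\sum_t\big(e_t(2)-p_t(2)\big)\Big|\ge\frac{3T}{64\sqrt{R_0}}-\frac{\sqrt T}2.$$
*In particular, regret and hypothesis OI error cannot both be $o(T^{2/3})$.*

*Proof.* Let decision 1 always give $y=1$. Let decision 2 give $y=1$ with probability $v\in\{\frac12,\frac12-\varepsilon\}$, where $\varepsilon=1/(8\sqrt{R_0})$. When $v=\frac12$, decision 2 is taken at most $2R_0$ times in expectation. So the two transcripts have KL divergence at most $2R_0\cdot4\varepsilon^2=\frac18$, and total variation distance at most $\frac14$.

The two values of $\mathbb E|\sum_tp_t(2)-vT|$ therefore sum to at least $\frac34\varepsilon T$, so one of them is at least $\frac38\varepsilon T$. In either world, $\mathbb E|\sum_te_t(2)-vT|\le\sqrt T/2$. The triangle inequality finishes the proof. ∎

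The Any Loss algorithm avoids this barrier because it estimates each alternative only as accurately as its gap requires.
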